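# Performance Limits of Finite-Memory Compressive Sampling: Branches versus Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many branches of mixers and integrators are needed to sample all frequency-sparse signals of length $n$ stably. When a fixed small fraction of the frequencies is active, the answer is of order $\log n$. The best linear sampler with $b$ analog state variables saves a fraction $\Theta(\min\{1,b/\log n\})$ of the Nyquist rate, so no device of fixed size keeps a sub-Nyquist rate as $n$ grows. Conversely, a segmented sampler with $\lceil\log n\rceil$ branches and binary waveforms attains the rate of a dense Gaussian matrix up to a constant factor. For general sparsity, the cost of limited memory is governed by an explicit penalty factor. It is determined up to a doubly logarithmic factor in the Walsh basis and up to a constant power in the Fourier basis. The converse results cover every choice of waveforms, filters, sampling instants and decoder.

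## I. Introduction

Compressive sampling (CS) recovers a signal $x$ of length $n$, with $s$ significant coefficients in a known basis, from $m<n$ samples $y=\Phi x$. If $\Phi$ is unrestricted, the largest sparsity that permits stable recovery of all signals is of order $m/\log(en/m)$, and a Gaussian matrix attains it [1]–[3]. An analog-to-information converter implements such a matrix with one branch of mixer and integrator (BMI) per row. At a fixed sampling rate, its size grows linearly with $n$.

Segmented CS [4] reduces this cost by reading and resetting each BMI several times. Fang, Vorobyov and Jiang [5] showed that the correlation among the resulting samples adds only a vanishing penalty to a lower bound on the sampling rate. They argued from this that few BMIs can do the work of many. Their scheme still needs at least $\sqrt m$ BMIs for $m$ linearly independent samples. The question behind their work, and the subject of this paper, is how small the hardware can be.

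Several sufficient conditions are known for Fourier-sparse signals. Tropp et al. [6] proved that the one-branch random demodulator works with $O(s\log^6n)$ samples. Eftekhari et al. [7], using the chaos bound of [8], obtained $O(s\log^2s\log^2n)$ for any number of branches. For random point samples, Burstein, Iosevich and Krause [9] recently improved the bound of [10] to $O(s\log(2s)\log(2en/s))$. All of these exceed $n$ when $s$ is proportional to $n$, which is the regime of the examples in [5]. Mishali and Eldar [11] describe how to exchange branches for sampling speed in a multiband model.

To my knowledge, earlier converses beyond the unrestricted bound concern particular ensembles or point sampling. Random Hadamard rows are treated in [12]. Bourgain observed that every proportional set of Walsh functions incurs a logarithmic loss; see [13]. The use of combinatorial cubes to rule out the $\Lambda(p)$ property is classical [14], and a related obstruction to universal sampling sets appears in [15]. These results do not say what mixing and analog memory can achieve.

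This paper proves a converse for all linear systems with $b$ state variables, and a corresponding achievability result for segmented samplers. Together they locate the required number of branches at order $\log n$. The converse combines the cube argument with the quotient-volume method of [3], applied to many time segments at once. The construction screens each segment of a random waveform separately. Its analysis borrows the decomposition by magnitude of [10], mirror descent [16], and entropic descent across scales as in [9].

Section II sets up the model. Section III states the main results, Section IV gives numerical examples, and Section V concludes. The longer proofs are in the Appendices.

## II. Problem formulation, assumptions and preliminaries

### A. Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between lines. For a unitary matrix $\Psi$, write $\hat x=\Psi^*x$ and $\|x\|_A=\|\hat x\|_1$. A signal is $s$-sparse if $\hat x$ has at most $s$ nonzero entries. Define
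$$\delta=m/n,\qquad \Lambda=\log(e/\delta).$$
Thus $\delta$ is the sampling rate as a fraction of the Nyquist rate. Two performance criteria are used.

- **(R1)** $\Phi$ is *stable of order $s$* if $\|x\|_A^2\ge s\|x\|^2$ for all $x\in\ker\Phi$.
- **(R2)** $\Phi$ is *isometric of order $s$*, with tolerance $\epsilon\le1/2$, if $\big|\|\Phi x\|-\|x\|\big|\le\epsilon\|x\|$ for all $s$-sparse $x$.

Criterion (R1) does not depend on a decoder. The usual CS guarantee bounds the error by $K/\sqrt s$ times the $\ell_1$ distance from $\hat x$ to the $s$-sparse vectors. Any decoder with this guarantee maps zero samples to zero, so $\Phi$ must be stable of order $s/K^2$. Conversely, (R1) gives the guarantee for $\ell_1$ minimization at sparsity $cs$ [17].

Criterion (R2) is the restricted isometry property, which also gives robustness to noise. It implies
$$\|x\|\le2\|\Phi x\|+4\|x\|_A/\sqrt s\qquad\text{for all }x.\tag{1}$$
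To see this, split $\hat x$ into blocks of $s$ entries in decreasing order of modulus. The norms of all blocks after the first sum to at most $\|x\|_A/\sqrt s$, and (R2) applies to each block. In particular, (R2) implies (R1) of order $s/16$.

The benchmark is the Garnaev–Gluskin bound [2], [3]. If a matrix of rank at most $m<n$ is stable of order $s$, then
$$s\le C\max\{1,m/\Lambda\}.\tag{2}$$

### B. Signal Assumptions

- **(S1)** *Basis:* $n$ is a power of two, and $\Psi$ is the unitary Fourier matrix or Walsh–Hadamard matrix.
- **(S2)** *No prior:* the guarantees must hold simultaneously for all $x\in\mathbb C^n$.

The hardware is real. Restricting attention to real signals changes $s$ by a factor of at most two, as is seen by taking real and imaginary parts. The basis enters the results through the exponent
$$\kappa=1\quad\text{(Walsh)},\qquad\kappa=\log_2(\pi^2/8)\approx0.303\quad\text{(Fourier)}.$$

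### C. Sampler Assumptions

A *sampler with $b\ge1$ states and $m$ samples* is a matrix $\Phi$ obtained as follows.

- **(M1)** *Finite memory:* a state of dimension $b$ starts at zero and obeys $\xi_j=U_j\xi_{j-1}+v_jx_j$. The real matrices $U_j$ and vectors $v_j$ are arbitrary.
- **(M2)** *Read-outs:* each of the $m$ samples is a real linear function of $(\xi_j,x_j)$ at some instant $j$. The instants are arbitrary and may coincide.
- **(M3)** *Free post-processing:* $\Phi x$ is any real linear transformation of these samples.

**Example 1.** A *segmented sampler* has $b$ BMIs that are read and reset after each of $t$ segments of length $l=n/t$. Its matrix is
$$\Phi=\operatorname{diag}(G_0,\dots,G_{t-1}),\qquad G_k\in\mathbb R^{b\times l},\qquad m=bt.$$
The case $t=1$ is the conventional converter, and $b=1$ is the random demodulator. The permuted sums in [4], [5] are instances of (M3), with $m$ counting the sub-samples. The model also contains nonuniform point sampling and all banks of mixers and filters of total order $b$.

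**Lemma 1.** *If a time interval contains $m'$ read-outs, the corresponding columns of $\Phi$ have rank at most $m'+b$.*

*Proof.* For an input supported on the interval, earlier samples vanish. Later samples are linear functions of the state at the end of the interval. ∎

The next lemma is a standard form of Szemerédi's cube lemma [18].

**Lemma 2.** *Let $S$ have density $\alpha$ in an abelian group of order $t$, and let $u=2^d$ satisfy $\alpha^ut\ge u^2$. There are $k_0,a_1,\dots,a_d$ such that the $u$ points $k_E=k_0+\sum_{i\in E}a_i$, $E\subseteq\{1,\dots,d\}$, are distinct and lie in $S$.*

*Proof.* Choose $k_0,a_1,\dots,a_d$ independently and uniformly. The density of $S\cap(S-a_1)$ has mean $\alpha^2$. By induction and Jensen's inequality, all $u$ points lie in $S$ with probability at least $\alpha^u$. Some two of them coincide with probability at most $\binom u2/t<\alpha^u$. ∎

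## III. Main results

Assumptions (S1)–(S2) and (M1)–(M3) hold throughout. The obstruction is as follows. On a short segment, a sub-Nyquist sampler with few states misses some pulse. One pulse must be nearly missed on many segments, and those segments contain a cube. Repeating the pulse over the cube concentrates its spectrum while keeping it invisible.

### A. Case 1: Any rate below the Nyquist rate

**Theorem 1.** *Suppose a sampler with $b$ states and rate $\delta\le1-\eta$ is stable of order $s$. If $Q=\eta(\log n)/b\ge2$, then*
$$s\le Cn\left(\frac{\log Q}{Q}\right)^{\kappa}.\tag{3}$$

*Proof.* See Appendices A and B. ∎

Thus $b=o(\log n)$ forces $s=o(n)$, even at 99% of the Nyquist rate. Letting the coefficients and sampling instants depend on earlier samples does not help. One applies the theorem to the linear sampler that results from the zero input, whose kernel vectors all produce zero samples.

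### B. Case 2: $\delta\le1/2$

Here the loss relative to (2) is expressed by the *penalty factor*
$$P=1+\frac{\log n}{b+\Lambda}.\tag{4}$$

**Theorem 2.** *There is an absolute constant $\delta_0>0$ such that the following hold for every sampler with $b$ states.*

*(a) If $\delta\le1/2$ and the sampler is stable of order $s$, then*
$$s\le C\max\left\{1,\ \frac{m\log^4(2P)}{\Lambda P^\kappa}\right\}.$$

*(b) If $\delta\le\delta_0$ and the sampler is isometric of order $s$, then*
$$s\le C\max\left\{1,\ \frac m{\Lambda P^\kappa}\right\}.$$

*Proof.* See Appendices A and C. ∎

**Theorem 3.** *For each $\epsilon\in(0,1/2]$ there are $b_\epsilon$ and $c_\epsilon>0$ with the following property. Let $b\ge b_\epsilon$, let $t$ be a power of two, and let $m=bt\le n$. If*
$$s\le\frac{c_\epsilon\,m}{\Lambda P\,\log\big(e+(\log n)/b\big)},\tag{5}$$
*then some segmented sampler with $b$ BMIs and waveform values $\pm b^{-1/2}$ is isometric of order $s$ with tolerance $\epsilon$.*

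*Proof.* See Appendix D. ∎

In the Walsh basis, Theorems 2(b) and 3 differ only by the factor $\log(e+(\log n)/b)$. This factor is $O(\log\log n)$, and it is bounded when $b$ is of order $\log n$. Segmented sampling is therefore nearly optimal there among all linear architectures.

In either basis, suppose $\delta\le1/2$ and $\log(1/\delta)=o(\log n)$. The two theorems then show that a constant fraction of the Gaussian sparsity $m/\Lambda$ is attainable if and only if $b=\Omega(\log n)$.

The waveforms in Theorem 3 are random, but each $G_k$ is redrawn until it passes a local test. Some such test is necessary. Take independent signs, the Walsh basis, $l\ge2$, and a power of two $s\le n/2$. Divide time into $\min\{s,t\}$ equal blocks. The indicator $v$ of the first $n/s$ instants of a block is $s$-sparse. It meets $\max\{b,m/s\}$ rows, each in an even number of positions. Hence $\|\Phi v\|<\|v\|/2$ with probability at least $c^{\max\{b,m/s\}}$, independently across blocks. So (R2) fails with high probability when both $b$ and $m/s$ are below a small multiple of $\log\min\{s,t\}$.

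### C. The number of branches

Let $\delta^*(n,b,\sigma)$ be the smallest rate of a sampler with $b$ states that is stable of order $\sigma n$.

**Theorem 4.** *There is an absolute constant $\sigma_0>0$ such that, in either basis, for $0<\sigma\le\sigma_0$, $n\ge n_0(\sigma)$ and every $b\ge1$,*
$$c\min\left\{1,\frac b{\log n}\right\}\ \le\ 1-\delta^*(n,b,\sigma)\ \le\ C_\sigma\min\left\{1,\frac b{\log n}\right\}.\tag{6}$$
*If $b\ge\log n$, then*
$$c\,\sigma\log(e/\sigma)\le\delta^*(n,b,\sigma)\le C\sigma\log(e/\sigma),\tag{7}$$
*and a segmented sampler with $\lceil\log n\rceil$ BMIs and binary waveforms attains the upper bound.*

*Proof.* Put $\eta=1-\delta^*$. By Theorem 1, either $Q<2$ or $\sigma\le C((\log Q)/Q)^\kappa$. Hence $Q\le C_\sigma$, which gives the upper bound in (6).

For the lower bound, let $l$ be the smallest power of two with $l\ge2\log n$. Apply Theorem 3 with $l/2$ branches, segments of length $l$ and $\epsilon=1/2$. By (1), the resulting matrix $\operatorname{diag}(G_k)$ is stable of order $\sigma_0n$. Put $b'=\min\{b,l/2\}$ and choose a real subspace $N_k\subseteq\ker G_k$ of dimension $b'$. Any sampler with kernel $\bigoplus_kN_k$ is also stable of order $\sigma_0n$.

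Such a sampler needs only $b'$ states. Write a basis of $N_k$ as an $l\times b'$ matrix and scan its rows in time order. If row $j$ is independent of the earlier rows, store $x_j$. Otherwise, express row $j$ through the earlier independent rows, and output $x_j$ minus the same combination of stored values. This gives $l-b'$ samples per segment, with kernel exactly $N_k$. Therefore $1-\delta^*\ge b'/l$.

The lower bound in (7) follows from (2). For the upper bound, use $\lceil\log n\rceil$ branches in Theorem 3, so that $P$ and the logarithm in (5) are at most 2. Choose $t$ so that $\delta$ lies between $C_1\sigma\log(e/\sigma)$ and twice that value. For large $C_1$ and small $\sigma_0$, we have $\delta\le1$ and the sampler is isometric of order at least $16\sigma n$. ∎

## IV. Numerical Results

The following examples are direct evaluations rather than simulations.

**Numerical Example 1.** Take one BMI, $l=2$, $n=2^{25}$ and any binary waveform. Each of the $t=2^{24}$ segments annihilates $(1,1)$ or $(1,-1)$, so one of these pulses is annihilated on at least half of them. Lemma 2 applies with $u=16$ and bitwise addition. Repeating the pulse on the cube gives a kernel vector with $t/16=n/32$ nonzero Walsh coefficients. Thus two different $(n/64)$-sparse signals have identical samples, although there are 32 samples per active coefficient.

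**Numerical Example 2.** Let $n=2^{23}$ and $\delta=1/4$. The penalty factor is as follows.

| $b$ | 1 | 4 | 16 | 64 |
|---|---|---|---|---|
| $P$ | 5.71 | 3.50 | 1.87 | 1.24 |

The restriction $t\le b$ in [5] would require at least 1449 BMIs to reach this rate. The constants in the theorems are not optimized, so the table shows scaling and is not a design guarantee.

## V. Conclusion

At linear sparsity, order $\log n$ analog states are necessary for any fixed sub-Nyquist rate. The same number of segmented BMIs suffices for the optimal order of rate.

Two gaps remain in the general trade-off. The Walsh bounds differ by logarithms of $e+(\log n)/b$, and the exponent of the Fourier penalty is only located between $\log_2(\pi^2/8)$ and 1. The converses concern guarantees for all signals. They do not exclude good average performance with fewer branches under a prior.

## Appendix A: Common Start of Proof for Theorems 1 and 2

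Divide time into $t$ segments of length $l$, a power of two. These segments are chosen for the proof and need not be related to the hardware. Index them by a group $\Gamma$, using addition modulo $t$ for Fourier and bitwise addition for Walsh.

Let $T_a$ move segment $k$ to segment $k+a$. The matrix $\Psi^*T_a\Psi$ is diagonal with entries $\chi_f(a)$, where $\chi_f$ is a character of $\Gamma$. Each character arises from exactly $l$ frequencies $f$. In particular, $T_a$ preserves $\|\cdot\|_A$. We identify $\mathbb C^l$ with the signals supported on segment 0.

**Lemma 3.** *Let $w\in\mathbb C^l$ satisfy $\|w\|_A\le D$. Let $S\subseteq\Gamma$ have density $\alpha$, and let $u=2^d$ satisfy $\alpha^ut\ge u^2$. Then $s\le64D^2u^{-\kappa}$ in each of the following cases.*

*(a) $\Phi$ is stable of order $s$, and for each $k\in S$ there is $h_k\in\mathbb C^l$ with $\Phi T_kh_k=0$, $\|h_k\|\ge1/2$ and $\|h_k-w\|_A\le D/u$.*

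*(b) $\Phi$ is isometric of order $s$, $\|w\|\ge1$, and $\|\Phi T_kw\|\le1/4$ for all $k\in S$.*

*Proof.* Take the cube given by Lemma 2. Let $\zeta_1,\dots,\zeta_d$ be independent, uniform on $\{\pm1\}$ for Walsh and on the unit circle for Fourier. With $\zeta_E=\prod_{i\in E}\zeta_i$, put
$$x=\sum_E\zeta_ET_{k_E}w=T_{k_0}\prod_{i=1}^d(I+\zeta_iT_{a_i})w.$$
Then $|\hat x(f)|=|\hat w(f)|\prod_i|1+\zeta_i\chi_f(a_i)|$. Each factor has mean $\gamma$, where $\gamma=1$ for Walsh and $\gamma=4/\pi$ for Fourier. Hence
$$\mathbb E\|x\|_A\le\gamma^dD,\qquad\gamma^{2d}/u=u^{-\kappa}.$$

In case (a), fix $\zeta$ with $\|x\|_A\le\gamma^dD$. The vector $x'=\sum_E\zeta_ET_{k_E}h_{k_E}$ lies in $\ker\Phi$. Its summands have disjoint supports, so $\|x'\|\ge\sqrt u/2$. Also $\|x'\|_A\le\|x\|_A+D\le2\gamma^dD$. Now apply (R1).

In case (b), $\|x\|\ge\sqrt u$. The variables $\zeta_E$ are orthonormal, so $\mathbb E\|\Phi x\|^2\le u/16$. Taking expectations in (1) gives $\sqrt u\le\sqrt u/2+4\gamma^dD/\sqrt s$. ∎

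## Appendix B: Completing Proof of Theorem 1

The kernel is nontrivial, so $s\le n$. We may therefore assume that $Q$ exceeds a large constant. Since $Q\le\log n$, the length $n$ is then large too.

Choose $l$ with $2b/\eta<l\le4b/\eta$. By Markov's inequality, a fraction at least $\eta/2$ of the segments contain at most $(1-\eta/2)l$ read-outs. By Lemma 1, $\Phi$ has rank below $l$ on each such segment $k$. So there is a unit vector $h_k$ with $\Phi T_kh_k=0$.

Let $u$ be the largest power of two with $24u\log(3u)\le Q$. Then $u\ge cQ/\log Q$. The unit sphere of $\mathbb C^l$ has a $(1/u)$-net of at most $(3u)^{2l}$ points. Some net point $w$ is therefore within $1/u$ of $h_k$ on a set of segments of density
$$\alpha\ge\tfrac\eta2(3u)^{-2l}\ge(3u)^{-3l},$$
where we used $\eta/2>1/l$.

Since $l\le4(\log n)/Q$, we have $\alpha^u\ge n^{-1/2}$. Also $t\ge n/(2\log n)$ and $u\le\log n$, so $\alpha^ut\ge u^2$. As $\|\cdot\|_A\le\sqrt n\|\cdot\|$, Lemma 3(a) applies with $D=\sqrt n$ and gives (3). ∎

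## Appendix C: Completing Proof of Theorem 2

If $P$ is bounded by a constant, both parts follow from (2). Assume that $P$, and hence $n$, is large.

Put $B=b+\Lambda=(\log n)/(P-1)$ and choose $l$ with $B/\delta\le l<2B/\delta$. Then $l\le n^{1/4}$ and $B\le m/t<2B$. At least half of the segments contain at most $4B$ read-outs. Call them *regular*. By Lemma 1, $\Phi$ has rank at most $5B$ on each regular segment.

*A family of pulses.* There are orthonormal vectors $\phi_\nu\in\mathbb C^l$, $0\le\nu<l/2$, and an absolute constant $C_0$ such that
$$\|\phi_\nu\|_A\le C_0\sqrt t,\qquad\sum_\nu|\hat\phi_\nu(f)|\le C_0/\sqrt t\quad\text{for all }f.\tag{8}$$
For Walsh, take distinct normalized Walsh functions of length $l$. Their spectra are disjoint, and each consists of $t$ entries of modulus $t^{-1/2}$. For Fourier, take
$$\phi_\nu(j)=(2l)^{-1/2}e^{4\pi\mathrm i\nu j/l}\big(1-e^{2\pi\mathrm ij/l}\big),\qquad0\le j<l.$$
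These are orthonormal because they involve disjoint pairs of length-$l$ characters. The last factor, extended by zero, has second differences of total modulus $O(1/l)$. Summing by parts twice gives
$$|\hat\phi_\nu(f)|\le Ct^{-1/2}\min\{1,t^2/|f-2\nu t|^2\},$$
with distance measured modulo $n$. This proves (8).

Let $\tau\in(0,1]$ and $L=\log(5/\tau)$, and assume for now that
$$1/\delta\ge(408L)^2.\tag{9}$$
Put $r=\lceil50BL/\log(1/\delta)\rceil$. Since $B\ge\log(1/\delta)$, we have $r\le51BL/\log(1/\delta)$. Consequently $l/(8r)\ge\delta^{-1/2}$ and $rt\le102mL/\Lambda$.

By the packing lemma of [3], a set of size $l/2$ has at least $(l/(8r))^{r/2}$ subsets of size $r$ whose pairwise intersections are smaller than $r/2$. For each such subset, sum the corresponding $\phi_\nu$ and divide by $\sqrt r$. This gives a family $\mathcal V$ of unit vectors at mutual distance at least 1, with
$$|\mathcal V|\ge e^{12.5BL}\ge8e^{10BL},\qquad\|v\|_A\le C_0\sqrt{rt},\qquad\|\hat v\|_\infty\le C_0/\sqrt{rt}.$$

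**Lemma 4.** *Suppose that at least $t/4$ segments $k$ each carry a seminorm $\|\cdot\|_k$ on $\mathbb C^l$ such that its null space has codimension at most $5B$, and $\|v\|_k\le1$ for at least half of $\mathcal V$. Then there are distinct $v,v'\in\mathcal V$ with $\|v-v'\|_k\le\tau$ on a set of segments of density $\alpha\ge e^{-14BL}$.*

*Proof.* Fix such a segment. The quotient by the null space has real dimension at most $10B$. By a volume estimate, the unit ball splits into at most $e^{10BL}$ cells of diameter at most $\tau$.

Two independent uniform elements of $\mathcal V$ share a cell with probability at least $e^{-10BL}/4$, by Cauchy–Schwarz. They are equal with probability at most $e^{-10BL}/8$. Averaging over segments gives a distinct pair with $\alpha\ge e^{-10BL}/32$. ∎

Put $w=v-v'$ and $D=2C_0\sqrt{rt}$. Then $\|w\|\ge1$, $\|w\|_A\le D$ and $D^2\le CmL/\Lambda$. Suppose that a power of two $u$ satisfies
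$$28uL\le P-1.\tag{10}$$
Then $\alpha^u\ge n^{-1/2}$. Since $t\ge n^{3/4}$ and $u\le\log n$, the condition $\alpha^ut\ge u^2$ of Lemma 3 holds.

*Part (a).* Let $u$ be the largest power of two with $28u\log(5u)\le P-1$, and let $\tau=1/u$. Then $u\ge cP/\log P$ and $L\le C\log P$.

If (9) fails, then $\Lambda/\delta\le C\log^3P$. Theorem 1 with $\eta=1/2$ has $Q\ge(P-1)/2$, so
$$s\le C\,\frac m\Lambda\cdot\frac\Lambda\delta\left(\frac{\log P}P\right)^\kappa,$$
which is sufficient.

If (9) holds, apply Lemma 4 on the regular segments with
$$\|v\|_k=\frac{\min\{\|v-h\|_A:\ h\in\mathbb C^l,\ \Phi T_kh=0\}}{C_0\sqrt{rt}}.$$
On the resulting set there are vectors $h_k$ with $\Phi T_kh_k=0$ and $\|w-h_k\|_A\le D/(2u)$. Moreover,
$$|\langle w,w-h_k\rangle|\le\|\hat w\|_\infty\|w-h_k\|_A\le2C_0^2/u\le1/2.$$
Together with $\|w\|\ge1$, this gives $\|h_k\|\ge1/2$. Lemma 3(a) yields $s\le C(m/\Lambda)P^{-\kappa}\log^2P$.

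*Part (b).* Let $\tau=1/20$ and choose $\delta_0$ so that (9) holds. We may assume $s\ge l$. Otherwise $s<n^{1/4}$, whereas $m/(\Lambda P)\ge n^{3/4}/(2\log n)$.

For a unit vector $v\in\mathbb C^l$ and a character $\chi$ of $\Gamma$, the signal $\sum_k\chi(k)T_kv$ is $l$-sparse. Applying (R2) and averaging over $\chi$ gives
$$\frac1t\sum_k\|\Phi T_kv\|^2\le\frac94.$$
Define $\|v\|_k=\|\Phi T_kv\|/5$. Fewer than one eighth of the pairs $(k,v)\in\Gamma\times\mathcal V$ have $\|v\|_k>1$. So on at least three quarters of the segments, half of $\mathcal V$ lies in the unit ball. At least $t/4$ of these segments are regular.

Lemma 4 now gives $\|\Phi T_kw\|\le1/4$ on a set of density $\alpha$. Take the largest $u$ allowed by (10), so that $u\ge cP$. Lemma 3(b) yields $s\le Cm/(\Lambda P^\kappa)$. ∎

## Appendix D: Proof of Theorem 3

In this appendix, a subscript $k$ on a signal denotes its $k$-th segment. We use three published results.

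- **(F1)** [19] Let $G$ be $b\times l$ with independent uniform entries $\pm b^{-1/2}$. For a subset $T$ of the unit ball, let $\mathsf w(T)=\mathbb E\sup_{v\in T}|\langle g,v\rangle|$ with $g$ standard Gaussian. With probability at least $1-2e^{-\tau^2}$,
$$\sup_{v\in T}\big|\|Gv\|-\|v\|\big|\le C(\mathsf w(T)+\tau)/\sqrt b.$$
- **(F2)** [20, Thm. 6.10] A convex $L$-Lipschitz function of independent signs exceeds its mean by more than $L\sqrt{8\ell}$ with probability at most $e^{-\ell}$.
- **(F3)** [21] If $\pi$ minimizes the relative entropy $\mathrm{KL}(\cdot\|\pi')$ over a closed convex set of probability vectors, every $p$ in that set satisfies $\mathrm{KL}(p\|\pi')\ge\mathrm{KL}(p\|\pi)+\mathrm{KL}(\pi\|\pi')$.

Fix $\beta\in(0,1/2]$. We construct $\Phi$ such that
$$\big|\|\Phi x\|-\|x\|\big|\le C\beta\quad\text{whenever }x=\operatorname{Re}\Psi\theta,\ \ \|\theta\|\le1,\ \ |\operatorname{supp}\theta|\le s.\tag{11}$$
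Applying (11) to $\theta$ and $-\mathrm i\theta$, with $\beta$ a small multiple of $\epsilon$, proves the theorem. After $\beta$, we choose a small $\beta_1\le1$, then a large $b_\epsilon$, and finally a small $c_\epsilon$.

### Step 1: Splitting the signal

Group the frequencies into $l$ clusters of size $t$, and write $\theta=(\theta_{\nu,a})$ with $0\le\nu<l$ and $0\le a<t$. For Fourier, $(\nu,a)$ is the frequency $\nu t+a$. At time $kl+j$, expanding the factor $e^{2\pi\mathrm i(a/t)(j/l)}$ gives
$$(\Psi\theta)_k=\sum_{d\ge0}\frac{(2\pi\mathrm i)^d}{d!}J^dF\alpha_k^{(d)},\qquad\alpha_k^{(d)}(\nu)=\frac1{\sqrt t}\sum_ae^{2\pi\mathrm iak/t}\Big(\frac at\Big)^d\theta_{\nu,a}.\tag{12}$$
Here $F$ is the unitary Fourier matrix of size $l$, and $J=\operatorname{diag}(j/l)$. For Walsh, $\Psi$ is a Kronecker product, and (12) holds with Walsh characters and only the term $d=0$. In both cases,
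$$\sum_k\|\alpha_k^{(d)}\|^2\le\|\theta\|^2,\qquad\|(\Psi\theta)_k\|^2\le\frac{e^{4\pi}}t\sum_\nu\|\theta_{\nu,\cdot}\|_1^2.\tag{13}$$

Put $r=\lceil\beta_1b/\Lambda\rceil$. Call a cluster *heavy* if it contains more than $s/r$ nonzero coefficients, and *light* otherwise. At most $r_0=r-1\le\beta_1b/\Lambda$ clusters are heavy. Write $x=h+z$ for the heavy and light parts.

Let $K\subset\mathbb R^l$ be the closed convex hull of the vectors $2^{-d}\operatorname{Re}(J^dF\alpha)$, where $d\ge0$, $\|\alpha\|\le1$, and $\alpha$ has at most $r_0$ nonzero entries. By (12) and (13),
$$h_k\in\lambda_kK\quad\text{for some }\lambda_k\ge0\text{ with }\Big(\sum_k\lambda_k^2\Big)^{1/2}\le e^{4\pi}.\tag{14}$$

For each $d$, the generators of $K$ are $2^{-d}$ times a contraction of the set of sparse vectors in the unit ball. The standard width bound for that set [1], together with $l=b/\delta$, gives
$$\mathsf w(K)^2\le Cr_0\log(el/r_0)\le C\beta_1\big(2+\log(1/\beta_1)\big)b.$$
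If $r_0=0$, then $K=\{0\}$ and the final bound holds trivially.

### Step 2: Screening the waveforms

Accept a sign matrix $G$ if $\big|\|Gv\|-\|v\|\big|\le\beta$ for all $v\in K$. By (F1), the acceptance probability is at least $1/2$ when $\beta_1$ is small and $b_\epsilon$ is large. Draw the $G_k$ independently and uniformly among accepted matrices.

For a unit vector $v$, let $\Delta(G,v)$ be the supremum of $\big|\|Gy\|-\|y\|\big|$ over $y\in\operatorname{conv}(K\cup\{v\})$. Integrate the tail in (F1) and pay a factor 2 for screening. For an absolute $c_1>0$, this gives
$$\mathbb E\exp\big(c_1b\,\Delta(G_k,v)^2\big)\le6e^{(\mathsf w(K)+1)^2/2}\le e^{\beta^6b},\tag{15}$$
again when $\beta_1$ is small and $b_\epsilon$ is large.

### Step 3: A short description of the light part

Let $\varphi_1,\dots,\varphi_{4n}$ be the real and imaginary parts of the columns of $\Psi$, multiplied by $\pm2\sqrt s$. Every segment of every $\varphi_i$ has norm at most $\eta_0=2\sqrt{s/t}$. For a probability vector $p$, write $X(p)=\sum_ip_i\varphi_i$.

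The real and imaginary parts of the light coefficients represent $z$ with nonnegative weights. These weights have total below 1 and squared norm at most $1/(4s)$. Spread the remaining mass uniformly, which adds zero to the signal. This gives a strictly positive $p^*$ with
$$z=X(p^*),\qquad\mathrm{KL}(p^*\|\mathrm{unif})\le\log(4n\|p^*\|^2)\le H:=\log(4n/s).$$

Put $\eta_j=2^{-j}\eta_0$. A *string* is a nonempty finite sequence of segment indices and symbols $+$, $-$, "update" and "end". If a string $M$ has $N$ entries, of which $N'$ are indices, its cost is $B(M)=N\log10+N'\log t$. Summing over lengths shows that
$$\sum_Me^{-B(M)}=1.\tag{16}$$
Let $\omega$ be an infinite sequence of independent uniform vectors in $\{\pm1\}^l$, independent of $\Phi$.

**Lemma 5.** *There are an encoder and a decoder sharing $\omega$ with the following property. For every light part $z$, the encoder almost surely produces nested strings $M_1,M_2,\dots$. From $M_j$ the decoder obtains $z^{(j)}$ with $\max_k\|z_k-z_k^{(j)}\|\le\eta_j$. If $c_\epsilon$ is small enough, then*
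$$\mathbb E_\omega\sum_{j\ge1}\eta_j^2B(M_j)\le\beta^6b\qquad\text{and}\qquad\eta_0^2H\le\beta^6b.\tag{17}$$

*Proof.* We first check the parameters. Put $Q=1+(\log n)/b$, $\mu=\log(e+(\log n)/b)$ and $u=rt/s$. Since $r\ge\beta_1(b+\Lambda)/(2\Lambda)$, condition (5) gives
$$u\ge K_1Q\mu,\qquad K_1=\beta_1/(2c_\epsilon)\ge1.$$
Let $q=2+\log u$. Using also $s\le c_\epsilon m/\Lambda$, we obtain
$$\frac qu\cdot\frac{\log n}b\le\frac{4+\log K_1}{K_1},\qquad\frac{\eta_0^2H}b=\frac{4sH}m\le4c_\epsilon\big(2+\log(4/c_\epsilon)\big).\tag{18}$$
Both bounds tend to zero with $c_\epsilon$.

In the rest of this proof, $\theta$ denotes the light coefficients. Let $q'$ be conjugate to $q$, and set
$$\|w\|_{2,q}^2=\sum_\nu\|w_{\nu,\cdot}\|_q^2,\qquad\Omega(w)=\tfrac12\|w\|_{2,q}^2.$$
View $\mathbb C^n$ as a real Euclidean space and put $V_kw=(\operatorname{Re}\Psi w)_k$. By (13) and Hölder's inequality, $\|V_kw\|\le L\|w\|_{2,q'}$ with $L=e^{2\pi}t^{1/q-1/2}$. Lightness gives $\|\theta\|_{2,q'}^2\le(s/r)^{1-2/q}$. Hence
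$$L^2\|\theta\|_{2,q'}^2\le e^{4\pi}u^{-1+2/q}\le C/u.\tag{19}$$

Both parties maintain two estimates. The *outer* estimate is $\zeta=\operatorname{Re}\Psi\nabla\Omega(w)$, starting from $w=0$. It limits the number of segments that must be named. The *inner* estimate is $X(p)$, starting from uniform $p$. It describes a named segment cheaply.

At level $j$, put $\eta=\eta_j$ and repeat the following while some $k$ has $\|z_k-\zeta_k\|>\eta$.

1. Send the least such $k$.
2. While $\|z_k-X(p)_k\|>\eta/4$, take the next vector $g$ from $\omega$ and send $\varsigma=\operatorname{sign}\langle g,z_k-X(p)_k\rangle$. Replace $p_i$ by a normalized multiple of $p_i\exp(\tau\varsigma\langle g,\varphi_{i,k}\rangle)$, where $\tau=\eta/(128\eta_0^2)$.
3. Send "update". Let $v$ be the unit vector along $X(p)_k-\zeta_k$, and add $\eta V_k^*v/(2qL^2)$ to $w$.

When no such $k$ remains, send "end" and set $z^{(j)}=\zeta$. The string sent so far is $M_j$.

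To count the outer updates, use the nonnegative potential
$$\Omega(w)-\langle w,\theta\rangle+\tfrac12\|\theta\|_{2,q'}^2.$$
The standard smoothness inequality for $\ell_q$, summed over clusters, gives
$$\Omega(w+w')\le\Omega(w)+\langle\nabla\Omega(w),w'\rangle+\tfrac q2\|w'\|_{2,q}^2.$$
In item 3 we have $\langle v,z_k-\zeta_k\rangle\ge\eta/2$. The potential therefore falls by at least $\eta^2/(8qL^2)$. By (19), the sum of $\eta^2$ over all outer updates at all levels is at most $Cq/u$.

To count the inner steps, put $Z_i=\tau\langle g,\varphi_{i,k}-X(p)_k\rangle$, so that $\sum_ip_iZ_i=0$. One step decreases $\mathrm{KL}(p^*\|p)$ by
$$\tau|\langle g,z_k-X(p)_k\rangle|-\log\sum_ip_ie^{\varsigma Z_i}.$$
By Khintchine's inequality, the first term has conditional mean at least $\tau\eta/8$. The logarithm is at most $\sum_ip_i(2\cosh Z_i-2)$. Its conditional mean is therefore at most $2(e^{2\tau^2\eta_0^2}-1)\le8\tau^2\eta_0^2$.

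The expected decrease is thus at least $\eta^2/(2048\eta_0^2)$. Since relative entropy is nonnegative, the sum of $\eta^2$ over all inner steps has expectation at most $2048\eta_0^2H$. In particular, every level ends almost surely.

Finally, $\sum_{j\ge i}\eta_j^2=\frac43\eta_i^2$. The two counts therefore give
$$\mathbb E_\omega\sum_j\eta_j^2B(M_j)\le C\big(\eta_0^2H+(q/u)\log n\big),$$
and (17) follows from (18). ∎

Set $z^{(0)}=0$. For $j\ge1$, let $I_j$ be the set of segments for which $\|z_k^{(j)}\|\ge\eta_j/\beta$ holds for the first time at level $j$. Put $\tilde z_k=z_k^{(j)}$ on $I_j$. Every nonzero segment of $z$ belongs to exactly one $I_j$. The zero segments belong to none, and there we put $\tilde z_k=0$.

For $k\in I_j$, comparison with level $j-1$ gives $\|\tilde z_k\|\le4\eta_j/\beta$. Also $\|z_k\|\ge\eta_j/(2\beta)$. Since $\|z\|\le1$,
$$\|z-\tilde z\|^2\le E^2:=\sum_j|I_j|\eta_j^2\le4\beta^2.\tag{20}$$

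### Step 4: Two events covering all strings

Fix $\omega$. Consider all strings $M$ that occur as $M_j$ for some $j$ and some light part. Such a string determines $j$, the sets $I_1,\dots,I_j$ and the vectors $z^{(1)},\dots,z^{(j)}$. None of these depends on $\Phi$.

*First event.* For $k\in I_j$, write $\Delta_k=\Delta(G_k,\tilde z_k/\|\tilde z_k\|)$. By (15), (16) and Markov's inequality, except with probability $e^{-3}$, every such string satisfies
$$c_1b\sum_{k\in I_j}\Delta_k^2\le\beta^6b|I_j|+B(M)+3.\tag{21}$$

*Second event.* Supplement $M$ with vectors $y^{(1)},\dots,y^{(j)}\in\mathbb R^m$. Here $y^{(i)}$ is supported on the samples of the segments in $I_i$ and has entries in $(\eta_i/\sqrt b)\mathbb Z$. Define
$$\mathcal C_i=\{p:\ \|X(p)_k-z_k^{(i)}\|\le\eta_i\text{ for all }k\in I_i\}.$$
Let $\lambda=4\eta_0^2/b$ and let $\pi_0$ be uniform. Recursively, let $\pi_i$ attain
$$F_i=\max_{p\in\mathcal C_i}\Big\{\big\langle y^{(i)},\Phi(X(p)-z^{(i)})\big\rangle-\lambda\,\mathrm{KL}(p\|\pi_{i-1})\Big\}.$$

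Any light part $z$ producing $M$ has $p^*\in\mathcal C_i$. The vector $\pi_i$ is the entropy projection of an exponential tilt of $\pi_{i-1}$, so (F3) gives
$$\big\langle y^{(i)},\Phi(z-z^{(i)})\big\rangle\le F_i+\lambda\big[\mathrm{KL}(p^*\|\pi_{i-1})-\mathrm{KL}(p^*\|\pi_i)\big].\tag{22}$$
This also shows inductively that each $\pi_i$ is strictly positive.

The vector $\pi_{j-1}$ is independent of the blocks $G_k$ with $k\in I_j$. Condition on it, and suppose for the moment that those blocks are unscreened. Each $\langle y^{(j)},\Phi\varphi_i\rangle$ is then a Rademacher sum of variance at most $\eta_0^2\|y^{(j)}\|^2/b$. Dropping the constraint $p\in\mathcal C_j$ and using Jensen's inequality gives
$$\mathbb EF_j\le\lambda\,\mathbb E\log\sum_i\pi_{j-1,i}\,e^{\langle y^{(j)},\Phi\varphi_i\rangle/\lambda}\le\frac{\eta_0^2\|y^{(j)}\|^2}{2\lambda b}=\frac{\|y^{(j)}\|^2}8.$$
As a function of the signs, $F_j$ is convex. By the definition of $\mathcal C_j$, it is $(\eta_j\|y^{(j)}\|/\sqrt b)$-Lipschitz. Thus (F2) gives
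$$F_j\le\tfrac14\|y^{(j)}\|^2+16\eta_j^2\ell_j/b\tag{23}$$
except with probability $e^{-\ell_j}$. Screening multiplies this probability by at most $2^{|I_j|}$.

Choose
$$\ell_j=B(M)+3+\sum_{i\le j}\Big(2b|I_i|+\sqrt b\,\|y^{(i)}\|_1/\eta_i\Big).$$
Use (16) and $\sum_{a\in\mathbb Z}e^{-|a|}<e$ in a union bound. It follows that (23) holds for all strings and all lattice vectors, except with probability $e^{-3}$.

### Step 5: Completing the proof

For each $\omega$, the two events together fail with probability at most $2e^{-3}<0.1$. By Fubini's theorem, we may fix a screened $\Phi$ for which they hold with $\omega$-probability above $0.9$.

Now take any $x=h+z$ as in (11). By (17) and Markov's inequality, there is an $\omega$ for which both events hold and $\sum_j\eta_j^2B(M_j)\le2\beta^6b$. Since $B(M_j)\ge\log10$, we also have
$$\sum_j\eta_j^2\big(B(M_j)+3\big)\le C\beta^6b.\tag{24}$$

*The residual.* Obtain $y^{(j)}$ by rounding the entries of $\Phi(z-\tilde z)$ on $I_j$ toward zero in the lattice. Put $Y^2=\sum_j\|y^{(j)}\|^2$. Then $\|\Phi(z-\tilde z)\|\le Y+E$. Summing (22) up to the last nonempty $I_j$ and using (23) gives
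$$Y^2\le\sum_j\big\langle y^{(j)},\Phi(z-\tilde z)\big\rangle\le\lambda H+\frac{Y^2}4+\frac{16}b\sum_j\eta_j^2\ell_j.$$
By (17), $\lambda H\le4\beta^6$. Since $\|y^{(i)}\|_1\le\sqrt{b|I_i|}\,\|y^{(i)}\|$, the last term is at most $C(\beta^6+E^2+EY)$ by (24) and Cauchy–Schwarz. Hence $Y\le C\beta$ by (20), and
$$\|\Phi(z-\tilde z)\|\le C\beta.\tag{25}$$

*The main part.* We claim that every segment satisfies
$$\big|\|G_k(h_k+\tilde z_k)\|-\|h_k+\tilde z_k\|\big|\le3\beta\lambda_k+\frac2\beta\Delta_k\|\tilde z_k\|,\tag{26}$$
with $\Delta_k=0$ when $\tilde z_k=0$.

If $\|\tilde z_k\|\le\beta\lambda_k$, acceptance of $G_k$ and the triangle inequality bound the left side by $\beta\lambda_k+(2+\Delta_k)\|\tilde z_k\|$. Otherwise, note that $(h_k+\tilde z_k)/(\lambda_k+\|\tilde z_k\|)$ lies in the convex hull defining $\Delta_k$. The left side is then at most $\Delta_k(1+1/\beta)\|\tilde z_k\|$. This proves (26).

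By (20), (21) and (24),
$$\sum_k\Delta_k^2\|\tilde z_k\|^2\le\frac{16}{\beta^2}\sum_j\eta_j^2\sum_{k\in I_j}\Delta_k^2\le C\beta^4.$$
Take the Euclidean norm of (26) over $k$ and use (14). This gives $\big|\|\Phi(h+\tilde z)\|-\|h+\tilde z\|\big|\le C\beta$. Together with (20) and (25), it proves (11). ∎
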